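# Satiation Dynamics for Determining the Ground States of the Falicov–Kimball Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neutral Falicov–Kimball chain, electrons make classical ions repel one another. At strong coupling, the ions have long been expected to spread out as evenly as the lattice allows. Lemberger proved this in 1992 for each rational density $p/q$, but only above a coupling threshold that grows with $q$. We remove the dependence on the density. For every coupling $U\ge 50$ and every density, rational or irrational, the most homogeneous arrangement is the unique translation-invariant ground state. As a function of the chemical potential, the density is a complete devil's staircase. The proof adapts an exchange argument for bandits with satiation. We treat ions as pulls of an arm, express the energy through a satiation level with a complex retention factor, and determine the sign of each exchange without expanding in $1/U$.

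## 1 Introduction

Explaining why quantum matter crystallizes is a basic problem of mathematical physics. The Falicov–Kimball model [1, 2] is among the simplest settings in which it can be posed. Classical ions occupy lattice sites, and spinless electrons hop between sites and are attracted to the ions with strength $U$. The ions have no direct interaction, so any order among them is produced by the electrons.

Consider a one-dimensional chain with as many electrons as ions. Numerical phase diagrams [4] and a leading-order calculation [5] predict that, at a fixed large $U$, the ions take the most homogeneous arrangement at every density. They also predict that the density locks onto every rational value as the chemical potential varies. Lemberger [3] proved optimality at density $p/q$ when $U$ is large enough in terms of $q$. The threshold grows because competing arrangements can be separated only at an order of $1/U$ that increases with $q$. At fixed $U$, this reaches finitely many densities and no irrational one.

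A related question arises in recommender systems. In the rebounding bandits of Leqi, Kılınç-Karzan, Lipton and Montgomery [9], each pull raises an arm's satiation level, which then decays geometrically. They prove that cyclic play is optimal for identical arms. Their proof cuts two arms' pull sequences into stretches, swaps alternate stretches, and tracks differences of satiation levels between the cuts.

In this paper, we carry that argument over to the Falicov–Kimball chain and prove both predictions for all $U\ge50$. We contribute:

1. an exchange inequality for translation-invariant states (§4);
2. a representation of the energy by satiation dynamics, and a sign theorem for exchanges of arbitrary range (§5);
3. the ground state at every density (§6.1);
4. the complete devil's staircase (§6.2).

Appendices A–C contain the proofs.

## 2 Related Work

Kennedy and Lieb [2] proved that at density $1/2$ the ions form a checkerboard. The closest result to ours is Lemberger's theorem [3]. Gruber, Ueltschi and Jędrzejewski [4] found the Farey structure of the phase diagram numerically. Micheletti, Harris and Yeomans [5] computed each multi-ion interaction to leading order in $1/U$ and argued from this for a complete staircase. Some lower bound on $U$ appears necessary, since weak-coupling calculations show phase separation [6]. Segregation away from neutrality is proved in [7], and [8] surveys the exact results.

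For classical lattice gases with convex repulsive pair interactions, Hubbard [10] and Pokrovsky and Uimin [11] identified the ground states, and Bak and Bruinsma [12] derived the staircase. Exchange arguments also predate [9]. They underlie the crossing lemma of Aubry–Mather theory [13] and are closely related to Hajek's multimodularity [14]. In ergodic optimization, Bousch [15] obtained Sturmian optimizers and a staircase for another family of potentials. Our exchange inequality is a quantitative relative of the cyclical monotonicity and twist condition studied in [16].

**Key Differences.** The effective interaction between ions has infinite range and involves arbitrarily many ions, so the theorems for pair interactions do not apply. Unlike [3, 5], we never need a leading term in $1/U$ to dominate its corrections. The new step is Theorem 1, which gives the sign of an exchange at fixed $U$ and at any distance. To our knowledge, no threshold independent of the density was previously proved.

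## 3 Falicov–Kimball Problem Setup

A *configuration* is a sequence $w\in\{0,1\}^{\mathbb Z}$, where $w_x=1$ marks an ion. The one-electron Hamiltonian on $\ell^2(\mathbb Z)$ is
$$(h(w)\psi)_x=-\psi_{x-1}-\psi_{x+1}-Uw_x\psi_x .$$
We assume $U\ge50$ throughout. The spectrum lies in $[-U-2,-U+2]\cup[-2,2]$. Let $\Pi(w)$ be the spectral projection onto the lower interval, and put
$$f(w)=\langle\delta_0,h(w)\Pi(w)\delta_0\rangle .$$

Let $W$ be a binary word of length $L$ with $N$ ions. The Hamiltonian restricted to its $L$ sites has exactly $N$ eigenvalues in the lower interval. Their sum $\mathcal E(W)$ is the ground-state energy of $N$ electrons on that chain.

It is convenient also to pad $W$ with zeros and work on $\mathbb Z$. The Hamiltonian is then a negative rank-$N$ perturbation of the free one. By the min–max principle, its spectrum outside $[-2,2]$ consists of exactly $N$ eigenvalues, all in the lower interval. Let $E(W)$ be their sum. The *interaction across a cut* between words $A$ and $B$ is
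$$I(A,B)=E(AB)-E(A)-E(B).$$

**Lemma 1 (Locality).** *Let $T$ be the shift and $\beta=4/U$. There is a constant $C=C(U)$ such that:*

*(a) If $w,w'$ agree on $[-R,R]$, then $|f(w)-f(w')|\le C\beta^R$.*

*(b) If $W=w_1\cdots w_L$, then $\mathcal E(W)$ and $E(W)$ are both within $C$ of $\sum_{x=1}^Lf(T^xw)$.*

*(c) $I$ extends to left-infinite $A$ and right-infinite $B$. It changes by at most $C\beta^{R/2}$ if the $R$ letters on each side of the cut are kept fixed.*

A *state* is a shift-invariant probability measure $\mu$ on configurations. Its *density* is $\mu(w_0=1)$. By Lemma 1(b), its energy per site is $G(\mu)=\int f\,d\mu$. A *ground state at density $\rho$* minimizes $G$ among states of density $\rho$. One exists by compactness, and we write $G_*(\rho)$ for its energy.

The *most homogeneous state* $\mu_\rho$ is the law of
$$w_x=\lfloor\rho x+\theta\rfloor-\lfloor\rho(x-1)+\theta\rfloor,\qquad \theta\text{ uniform on }[0,1). \tag{1}$$
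It is ergodic. Its configurations are periodic for rational $\rho$ and quasiperiodic (Sturmian) for irrational $\rho$.

**Remark 1.** The competing states include all periodic and aperiodic arrangements and all phase-separated mixtures. Relabeling ions as vacancies turns our model into the repulsive model in which the electron and ion densities sum to one. The results therefore cover that model too.

**Additional Notation.** A *gap* is the distance between consecutive ions. A finite or infinite word is *$d$-sparse* if all its gaps are at least $d$. For a finite word $W$, the state $\pi_W$ is uniform on the shifts of the periodic repetition of $W$.

## 4 The Exchange Argument

Take two configurations $AB$ and $A'B'$, each cut into a left and a right half. Swapping their right halves lowers the total energy by the *exchange gain*
$$D=I(A,B)+I(A',B')-I(A,B')-I(A',B). \tag{2}$$
Swapping alternate stretches, as in [9], collects this gain at a positive density of cuts.

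**Lemma 2 (Exchange Inequality).** *Suppose $D>0$, and let $R$ be sufficiently large in terms of $D$ and $U$. Let $Z,Z'$ be the words of length $2R$ centered at the cuts of $AB,A'B'$. For any states $\mu,\mu'$ of densities $\rho,\rho'$,*
$$G(\mu)+G(\mu')-2G_*\!\Big(\frac{\rho+\rho'}2\Big)\ \ge\ \frac{D}{4R}\,\mathbb E\min\{\xi,\xi'\},$$
*where $\xi,\xi'$ are the limiting frequencies of $Z,Z'$ in independent samples from $\mu,\mu'$.*

*In particular, $AB$ and $A'B'$ cannot both lie in the support of one ground state.*

To use Lemma 2, we need to know when $D$ is positive.

## 5 Satiation Dynamics of the Chain

### 5.1 State Representation

Define $\epsilon\in(0,1/50)$ by $U=\epsilon^{-1}-\epsilon$. We parametrize the spectral variable $z$ by a complex number $v$:
$$\gamma=\epsilon v,\qquad z=-(\gamma+\gamma^{-1}).$$
Put $\lambda=U\gamma^2/(\gamma^2+U\gamma-1)$ and $\tau=\lambda-\gamma$. Since $\gamma^2+U\gamma-1=(v-1)(1+\epsilon^2v)$,
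$$\lambda=\frac{\epsilon v^2}{v-1}\cdot\frac{1-\epsilon^2}{1+\epsilon^2v},\qquad \tau=\frac{\epsilon v}{v-1}\cdot\frac{1-\gamma^2}{1+\epsilon^2v}. \tag{3}$$

Reading a word from left to right, define its *satiation level* by
$$s_\emptyset=0,\qquad s_{A0}=\gamma^2s_A,\qquad s_{A1}=\lambda+\frac{\tau^2s_A}{1-\lambda s_A}. \tag{4}$$
Write $\bar s_B$ for the level obtained by reading $B$ from right to left. As in rebounding bandits, the level decays geometrically during a rest and jumps at a pull. Physically, it is a reflection amplitude, and (4) is the usual rule for composing scatterers.

For $d$-sparse words we work on the domain
$$\Omega_d=\{v\in\mathbb C:\ |v|\le8,\ |v-1|\ge r\},\qquad r=\frac1{5(d+1)} .$$
Call a function *regular* if it is continuous on $\Omega_d$, holomorphic in the interior, and commutes with complex conjugation. Unless stated otherwise, $\oint$ runs counterclockwise over $|v-1|=r$. We write $dz=z'(v)\,dv$ and use the principal branch of $\log$.

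**Lemma 3 (Level Bounds).** *For $d$-sparse finite or half-infinite words, the levels are well defined and regular. On $\Omega_d$:*

*(a) If $A$ ends in $1$, then $|s_A-\lambda|\le0.08|\lambda|$. If $A$ ends in $0$, then $|s_A|\le0.03|\lambda|$. The mirror statements hold for $\bar s_B$.*

*(b) If $AB$ is $d$-sparse, then $|s_A\bar s_B|\le0.073$.*

**Lemma 4 (Energy Formula).** *If $AB$ is $d$-sparse, then*
$$I(A,B)=-\frac1{2\pi i}\oint\log(1-s_A\bar s_B)\,dz .$$

**Example 1.** For two ions at distance $g$, we have $s_A\bar s_B=\lambda^2\gamma^{2g-2}$. As $U\to\infty$ with $g$ fixed, the residue at $v=1$ gives the familiar repulsion $I\sim2gU^{1-2g}$.

### 5.2 When Does an Exchange Lower the Energy?

We say that $AB$ and $A'B'$ *cross along* a finite word $M$ if

- $A$ ends in $1$ and $B$ begins with $M1$;
- $A'$ ends in $0$ and $B'$ begins with $M0$.

The exchange then replaces the patterns $1M1$ and $0M0$ by $1M0$ and $0M1$.

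**Theorem 1.** *Let $AB$ and $A'B'$ be $d$-sparse and cross along $M$. Suppose the successive gaps $g_1,\dots,g_n$ of $1M1$ satisfy*
$$g_1=d,\qquad \max\{d,2\}\le g_j\le d+1\quad(j\ge2).$$
*Then $D>0$.*

The difference between two levels evolves multiplicatively along $M$. This expresses $D$ as a contour integral of $\log(1+Y)$, where $Y$ is a product with one factor per gap. We know each factor only up to a fixed relative error, so for long $M$ the phase of $Y$ is uncontrolled. The next lemma finds the sign of the integral by comparing moduli.

**Lemma 5 (Sign Criterion).** *Let $Y$ be regular with $|Y|<1$, and let $J=[1+r,8]$. Suppose that:*

*(i) $Y$ vanishes only at $v=0$, where it has a zero of order at least two;*

*(ii) $Y>0$ on $J$;*

*(iii) $\min_JY<\min_{\partial\Omega_d}|Y|$.*

*Then $\frac1{2\pi i}\oint\log(1+Y)\,dz>0$.*

**Remark 2.** Condition (iii) can be checked one factor at a time. This is why the threshold on $U$ does not depend on the length of $M$.

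## 6 Ground States

### 6.1 Fixed Density

Lemma 2 and Theorem 1 show that no ground state contains both $1M1$ and $0M0$. This property determines the state.

**Theorem 2.** *For every $U\ge50$ and every $\rho\in[0,1]$, the most homogeneous state $\mu_\rho$ is the unique ground state at density $\rho$.*

In particular, at each rational density, the configuration (1) has strictly lower energy per site than every periodic configuration of that density other than its translates. The theorem also describes long finite chains.

**Corollary 1.** *Let $W_L$ minimize $\mathcal E$ among words of length $L$ with $N_L$ ions, where $N_L/L\to\rho$. Then the frequency in $W_L$ of each fixed pattern converges to its probability under $\mu_\rho$.*

### 6.2 The Devil's Staircase

Let $\nu$ be the chemical potential of an electron–ion pair, and let $\rho(\nu)$ minimize $G_*(\rho)-\nu\rho$.

**Theorem 3.** *For every $U\ge50$, the function $G_*$ is strictly convex, and $\rho(\nu)$ is a continuous nondecreasing map onto $[0,1]$. Moreover:*

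*(a) Every rational density is attained on an interval of $\nu$ of positive length.*

*(b) Every irrational density is attained at exactly one $\nu$.*

*(c) The set of $\nu$ for which $\rho(\nu)$ is irrational has Hausdorff dimension zero.*

**Remark 3.** The ground state is therefore periodic for almost every $\nu$. For uncountably many other values it is a quasicrystal, although the Hamiltonian is translation invariant and couples only neighboring sites.

## 7 Conclusions

An exchange argument for satiating bandits determines the translation-invariant ground states of the neutral Falicov–Kimball chain at all densities, for every $U\ge50$. We chose this constant so that the estimates can be checked by hand, and we do not expect it to be sharp. The sharp threshold remains open, and for $U\le4$ the two spectral intervals used here are no longer disjoint. Non-neutral fillings, where the Fermi level need not lie in a common spectral gap, also require further ideas.

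## References

[1] L. M. Falicov and J. C. Kimball. Simple model for semiconductor-metal transitions: SmB₆ and transition-metal oxides. *Phys. Rev. Lett.* 22, 1969.

[2] T. Kennedy and E. H. Lieb. An itinerant electron model with crystalline or magnetic long range order. *Physica A* 138, 1986.

[3] P. Lemberger. Segregation in the Falicov–Kimball model. *J. Phys. A* 25, 1992.

[4] C. Gruber, D. Ueltschi and J. Jędrzejewski. Molecule formation and the Farey tree in the one-dimensional Falicov–Kimball model. *J. Stat. Phys.* 76, 1994.

[5] C. Micheletti, A. B. Harris and J. M. Yeomans. A complete devil's staircase in the Falicov–Kimball model. *J. Phys. A* 30, 1997.

[6] J. K. Freericks, C. Gruber and N. Macris. Phase separation in the binary-alloy problem: the one-dimensional spinless Falicov–Kimball model. *Phys. Rev. B* 53, 1996.

[7] J. K. Freericks, E. H. Lieb and D. Ueltschi. Segregation in the Falicov–Kimball model. *Commun. Math. Phys.* 227, 2002.

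[8] C. Gruber and N. Macris. The Falicov–Kimball model: a review of exact results and extensions. *Helv. Phys. Acta* 69, 1996.

[9] L. Leqi, F. Kılınç-Karzan, Z. C. Lipton and A. L. Montgomery. Rebounding bandits for modeling satiation effects. arXiv:2011.06741.

[10] J. Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Phys. Rev. B* 17, 1978.

[11] V. L. Pokrovsky and G. V. Uimin. On the properties of monolayers of adsorbed atoms. *J. Phys. C* 11, 1978.

[12] P. Bak and R. Bruinsma. One-dimensional Ising model and the complete devil's staircase. *Phys. Rev. Lett.* 49, 1982.

[13] S. Aubry and P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8, 1983.

[14] B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.* 10, 1985.

[15] T. Bousch. Le poisson n'a pas d'arêtes. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 2000.

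[16] A. O. Lopes, E. R. Oliveira and P. Thieullen. The dual potential, the involution kernel and transport in ergodic optimization. In *Dynamics, Games and Science*, Springer, 2015.

[17] T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1966.

[18] M. Lothaire. *Algebraic Combinatorics on Words.* Cambridge University Press, 2002.

## A Proofs of Sections 3 and 4

### A.1 Proof of Lemma 1

(a) We have
$$f(w)=\frac1{2\pi i}\oint_{|z+U|=U/2}z\,\langle\delta_0,(z-h(w))^{-1}\delta_0\rangle\,dz .$$
On this circle, $|z+Uw_x|\ge U/2$ for every $x$. Expand the resolvent in powers of the hopping operator, which has norm $2$. The term of order $k$ has norm at most $(2/U)\beta^k$, and its $(0,0)$ entry depends only on the letters in $[-k,k]$. Summing over $k>R$ proves (a).

(b) Let $\tilde w$ be $W$ padded with zeros. Then $E(W)=\sum_{x\in\mathbb Z}f(T^x\tilde w)$, and $f$ vanishes on the empty configuration. Compare the $x$-th term with $f(T^xw)$ if $1\le x\le L$, and with $0$ otherwise. By (a), the errors decay geometrically with the distance from the ends of $W$. The same expansion for the restricted Hamiltonian gives the claim for $\mathcal E$.

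(c) Put the cut between sites $0$ and $1$, and pad all words with zeros. Then
$$I(A,B)=\sum_x\big[f(T^x(AB))-f(T^xA)-f(T^xB)\big].$$
By (a), the $x$-th term is $O(\beta^{|x|})$, so the series also defines $I$ for half-infinite words. Suppose $R$ letters on each side of the cut are kept. The terms with $|x|\le R/2$ change by $O(\beta^{R-|x|})$ each, and the remaining terms sum to $O(\beta^{R/2})$. ∎

### A.2 Proof of Lemma 2

Take $R$ with $C\beta^{R/2}\le D/8$. Let $W,W'$ be the restrictions to $[1,L]$ of independent samples from $\mu,\mu'$. Let $k$ be the largest integer such that $W$ contains $k$ disjoint occurrences of $Z$ and $W'$ contains $k$ disjoint occurrences of $Z'$. The frequencies $\xi,\xi'$ exist by the ergodic theorem. Selecting occurrences greedily gives
$$\liminf_{L\to\infty}k/L\ge\min\{\xi,\xi'\}/(2R). \tag{5}$$

Cut at the centers of the chosen occurrences, so that $W=P_0P_1\cdots P_k$ and $W'=P_0'P_1'\cdots P_k'$. Swap alternate stretches to form
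$$X=P_0P_1'P_2P_3'\cdots,\qquad X'=P_0'P_1P_2'P_3\cdots .$$
This preserves the total length and the total number of ions. For any concatenation,
$$E(P_0\cdots P_k)=\sum_{j=0}^kE(P_j)+\sum_{j=1}^kI(P_0\cdots P_{j-1},P_j).$$
Apply this identity to all four words. The energies of the pieces cancel. At each $j$, the four interactions are each within $D/8$ of the corresponding terms in (2). Hence
$$E(X)+E(X')\le E(W)+E(W')-kD/2 .$$

The measure $\frac1{2L}\mathbb E\big[|X|\pi_X+|X'|\pi_{X'}\big]$ is a state of density $(\rho+\rho')/2$. Applying Lemma 1(b) to the four words gives
$$2L\,G_*\!\Big(\frac{\rho+\rho'}2\Big)\le L\,G(\mu)+L\,G(\mu')+4C-\frac D2\,\mathbb Ek .$$
Divide by $L$, then use (5) and Fatou's lemma.

For the last statement, let $\mu=\mu'$ be a ground state whose support contains both configurations. The left side of the claimed inequality is zero. The independent nonnegative variables $\xi,\xi'$ have means $\mu(Z)>0$ and $\mu(Z')>0$. So the right side is positive, a contradiction. ∎

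## B Proofs of Section 5

Put $\phi_k(v)=v^k/(v-1)$. On $\Omega_d$ we have $|\gamma|^2\le0.0256$, $|\epsilon^2v|\le0.0032$ and $\epsilon^2\le0.0004$. Thus (3) gives, for every $g\ge1$,
$$
\begin{aligned}
\lambda\gamma^{g-1}&=\epsilon^g\phi_{g+1}\,\alpha_1, & 0.996&\le|\alpha_1|\le1.004,\\
\tau\gamma^{g-1}&=\epsilon^g\phi_g\,\alpha_2, & 0.97&\le|\alpha_2|\le1.03 .
\end{aligned}\tag{6}
$$
From (4), differences of levels satisfy
$$s_{A0}-s_{A'0}=\gamma^2(s_A-s_{A'}),\qquad s_{A1}-s_{A'1}=\frac{\tau^2(s_A-s_{A'})}{(1-\lambda s_A)(1-\lambda s_{A'})}. \tag{7}$$

### B.1 Proof of Lemma 3

Let $k\in\{d,d+1\}$. On $|v|=8$, we have $\epsilon^d|\phi_k|\le0.16^d\cdot8/7<0.19$. On $|v-1|=r$,
$$\epsilon^d|\phi_k|\le50^{-d}\cdot5(d+1)(1+r)^{d+1}.$$
This bound equals $0.242$ for $d=1$ and is below $0.01$ for $d\ge2$. Since $1.03\cdot0.242<1/4$, the maximum principle and (6) give
$$|\lambda\gamma^{d-1}|\le\tfrac14,\qquad|\tau\gamma^{d-1}|\le\tfrac14\qquad\text{on }\Omega_d. \tag{8}$$

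We prove (a) for finite words by induction on the length. Suppose $A1$ is $d$-sparse. Either $A$ has no ions, or its last ion is followed by at least $d-1$ zeros. In both cases, $|s_A|\le1.08|\lambda||\gamma|^{2(d-1)}$. By (8),
$$|\lambda s_A|\le1.08/16,\qquad|\tau^2s_A|\le1.08|\lambda|/16 .$$
So the denominator in (4) does not vanish, and
$$|s_{A1}-\lambda|\le\frac{1.08}{16-1.08}|\lambda|\le0.08|\lambda| .$$
For a word ending in $0$, we get $|s_{A0}|\le0.0256\cdot1.08|\lambda|\le0.03|\lambda|$.

For (b), we may assume both words contain ions. At least $d-1$ zeros separate the last ion of $A$ from the first ion of $B$. Therefore
$$|s_A\bar s_B|\le1.08^2|\lambda\gamma^{d-1}|^2\le1.08^2/16<0.073 .$$

Finally, consider two $d$-sparse words with a long common suffix. By (7) and (8), each block $0^{d-1}1$ in the suffix multiplies the difference of their levels by a factor of modulus at most $1/(16\cdot0.927^2)<1/13$. Each remaining zero contributes a factor of modulus at most $0.0256$. Only the first ion of the suffix can lie outside such a block, and its factor is bounded on $\Omega_d$.

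The levels of the truncations of a half-infinite word thus converge uniformly on $\Omega_d$. Regularity, the bounds, and identities (4) and (7) pass to the limit. ∎

### B.2 Proof of Lemma 4

By Lemmas 1(c) and 3, it suffices to treat finite words. For $0<|\gamma|<1$, the free Hamiltonian $h_0$ has resolvent
$$(h_0-z)^{-1}(x,y)=\frac{\gamma^{|x-y|+1}}{1-\gamma^2}.$$
For a word $W$ with ions at $x_1,\dots,x_N$, put
$$\Delta_W=\det\big[\delta_{ij}-U(h_0-z)^{-1}(x_i,x_j)\big].$$
By the Weinstein–Aronszajn formula [17, Chapter IV, §6], the zeros of $\Delta_W$ in $z\notin[-2,2]$ are exactly the eigenvalues of the padded Hamiltonian there, with multiplicity.

Factoring out the common diagonal entry gives $\Delta_W=\Delta_1^N\det K_W$, where
$$\Delta_1=-\frac{(v-1)(1+\epsilon^2v)}{1-\gamma^2},\qquad (K_W)_{ii}=1,\qquad(K_W)_{ij}=\lambda\gamma^{|x_i-x_j|-1}\quad(i\ne j).$$
The off-diagonal entries have the form of the Max K-Cut weights in [9].

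Place the ions of $A$ at $x_i\le0$ and those of $B$ at $y_j\ge1$. Set $a=(\gamma^{-x_i})_i$ and $b=(\gamma^{y_j-1})_j$. We claim that on $\Omega_d$ the matrix $K_A$ is invertible and $s_A=\lambda a^\top K_A^{-1}a$.

The proof is by induction. Appending $0$ replaces $a$ by $\gamma a$, in agreement with (4). Appending $1$ replaces $a$ by $(\gamma a,1)$ and $K_A$ by
$$\begin{pmatrix}K_A&\lambda a\\ \lambda a^\top&1\end{pmatrix}.$$
Its Schur complement is $1-\lambda s_A\ne0$. By block inversion, the new value of $\lambda a^\top K^{-1}a$ is
$$\gamma^2s_A+\frac{\lambda(1-\gamma s_A)^2}{1-\lambda s_A}=\lambda+\frac{(\lambda-\gamma)^2s_A}{1-\lambda s_A}=s_{A1}.$$
This proves the claim. Likewise, $\bar s_B=\lambda b^\top K_B^{-1}b$.

The off-diagonal block of $K_{AB}$ is the rank-one matrix $\lambda ab^\top$. Hence
$$\frac{\Delta_{AB}}{\Delta_A\Delta_B}=\frac{\det K_{AB}}{\det K_A\det K_B}=1-s_A\bar s_B .$$

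An eigenvalue $z\le-U+2$ corresponds to $0<\gamma<1/(U-3)$, and so to $0<v<2$. None of $\Delta_A,\Delta_B,\Delta_{AB}$ vanishes on $\Omega_d$. All the relevant eigenvalues therefore lie in $|v-1|<r$, and the residue theorem gives
$$I(A,B)=\frac1{2\pi i}\oint z\;d\log(1-s_A\bar s_B).$$
The logarithm is single-valued by Lemma 3(b). Integration by parts completes the proof. ∎

### B.3 Proof of Lemma 5

We deform the contour onto a path of steepest descent. Let $v_0$ minimize $Y$ on $J$. Put $t_0=Y(v_0)$ and $m=\min_{\partial\Omega_d}|Y|$. Then $0<t_0<m$, so $v_0$ is not an endpoint of $J$.

**The path.** The holomorphic map $Y$ is proper from the open set $\{v\in\Omega_d:|Y(v)|<m\}$ to the disc of radius $m$. On the component containing $v_0$, it is therefore a finite branched covering. So the segment $[0,t_0]$ lifts to a path $c$ with
$$Y(c(t))=t,\qquad c(t_0)=v_0 .$$
The lift is analytic except at finitely many points, where it has one-sided Puiseux expansions. In particular, it is rectifiable. By (i), $c(0)=0$ and $c(t)\ne0$ for $t>0$.

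Replace $c$ by $\operatorname{Re}c+i|\operatorname{Im}c|$. Since $Y$ commutes with conjugation, the new path is still a rectifiable lift. It lies in the simply connected set $\Omega^+=\Omega_d\cap\{\operatorname{Im}v\ge0\}$.

**The integral.** The form $\omega=\log(1+Y)\,dz$ is holomorphic at $v=0$, because the zero of $Y$ cancels the double pole of $z'$. Put $Q=\frac1{2\pi i}\oint\omega$. By conjugation symmetry, $\pi Q$ is the imaginary part of the integral of $\omega$ along the upper semicircle from $1+r$ to $1-r$.

The form is real on $[1+r,v_0]$ and on $[0,1-r]$. By Cauchy's theorem, $\pi Q$ is therefore the imaginary part of its integral along any path in $\Omega^+$ from $v_0$ to $0$. Using $c$ in reverse and integrating by parts gives
$$\pi Q=-\int_0^{t_0}\log(1+t)\,d\operatorname{Im}z(c(t))=\int_0^{t_0}\frac{\operatorname{Im}z(c(t))}{1+t}\,dt. \tag{9}$$
The boundary terms vanish because $z(v_0)$ is real and $Y(v)z(v)\to0$ as $v\to0$.

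**The sign.** We have $\operatorname{Im}z=(|\gamma|^{-2}-1)\operatorname{Im}\gamma$, so the last integrand in (9) is nonnegative. For $t<t_0$ close to $t_0$, the point $c(t)$ is close to $v_0$. It cannot be real, since $Y\ge t_0$ on $J$. The integrand is positive there, so $Q>0$. ∎

### B.4 Proof of Theorem 1

Both $B$ and $B'$ begin with $0^{d-1}$, so $AB'$ and $A'B$ are also $d$-sparse. Define
$$Y=\frac{(1-s_A\bar s_{B'})(1-s_{A'}\bar s_B)}{(1-s_A\bar s_B)(1-s_{A'}\bar s_{B'})}-1=\frac{(s_A-s_{A'})(\bar s_B-\bar s_{B'})}{(1-s_A\bar s_B)(1-s_{A'}\bar s_{B'})}.$$
By Lemma 3, $Y$ is regular and $|Y|\le4\cdot0.073/0.927^2<1$. The four logarithms supplied by Lemma 4 each have modulus below $0.08$, so they combine on the principal branch:
$$D=\frac1{2\pi i}\oint\log(1+Y)\,dz .$$
We check the hypotheses of Lemma 5.

**Factorization.** By Lemma 3(a), $s_A-s_{A'}=\lambda(1+\eta_1)$ with $|\eta_1|\le0.11$. The words obtained by deleting the prefix $M$ from $B$ and $B'$ begin with $1$ and $0$. Their levels likewise differ by $\lambda(1+\eta_2)$ with $|\eta_2|\le0.11$.

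Now restore $M$ letter by letter, using the mirror image of (7). The word $M$ has $n-1$ ions and $\sum_j(g_j-1)$ zeros. We obtain
$$Y=(\lambda\gamma^{g_1-1})^2\prod_{j=2}^n(\tau\gamma^{g_j-1})^2\cdot\frac{(1+\eta_1)(1+\eta_2)}{\prod_{l=1}^{2n}(1-\zeta_l)},\qquad|\zeta_l|\le0.073. \tag{10}$$
Two denominators come from the definition of $Y$, and two come from each ion of $M$. All are bounded by Lemma 3(b), because a single ion has level $\lambda$.

By (3) and (10), $Y$ vanishes only at $0$, to order at least four. On $J$ every factor is real and positive. This proves (i) and (ii).

**Comparison of moduli.** Put $k_1=d+1$ and $k_j=g_j$ for $j\ge2$. Every $k_j$ lies in $\{d,d+1\}$ and is at least $2$. Assign two denominators of (10) to each gap, and assign both factors $1+\eta_i$ to the first gap. By (6),
$$|Y(v)|^{1/2}=\prod_{j=1}^n\epsilon^{g_j}\,|\phi_{k_j}(v)|\,b_j(v),\qquad0.826\le b_j(v)\le1.203. \tag{11}$$
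Indeed,
$$\frac{0.996\cdot0.89}{1.073}\le b_1\le\frac{1.004\cdot1.11}{0.927},\qquad\frac{0.97}{1.073}\le b_j\le\frac{1.03}{0.927}\quad(j\ge2).$$

Let $v_*=1+1/d\in J$. We claim that for $k\in\{d,d+1\}$ with $k\ge2$,
$$|\phi_k(v)|\ge1.47\,\phi_k(v_*)\qquad\text{for all }v\in\partial\Omega_d. \tag{12}$$
Note that $\phi_k(v_*)\le(d+1)(1+1/d)^d<e(d+1)$ and $4/e>1.47$. There are three cases.

- On $|v-1|=r$, Bernoulli's inequality gives $|\phi_k|\ge(1-r)^{d+1}/r\ge4(d+1)$.
- On $|v|=8$ with $k\ge3$, we have $|\phi_k|\ge8^k/9\ge4(k+1)\ge4(d+1)$.
- On $|v|=8$ with $k=2$, we have $d\le2$, so $\phi_2(v_*)\le4.5$. Also $|\phi_2|\ge64/9>1.47\cdot4.5$.

This proves (12). Since $1.47\cdot0.826>1.203$, every factor in (11) is strictly larger at each boundary point than at $v_*$. Hence (iii) holds, and Lemma 5 gives $D>0$. ∎

## C Proofs of Section 6

We first record a symmetry. Conjugation by $\psi_x\mapsto(-1)^x\psi_x$ turns $h(1-w)$ into $-h(w)-U$. On a chain of $L$ sites with $N$ ions, the trace of $h$ is $-UN$. The complementary word $\overline W$ therefore satisfies
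$$\mathcal E(\overline W)=\mathcal E(W)+U(2N-L).$$
By Lemma 1(b), complementing a state of density $\rho$ adds $U(2\rho-1)$ to its energy. Complementation also maps $\mu_\rho$ to $\mu_{1-\rho}$.

### C.1 Proof of Theorem 2

The case $\rho=0$ is trivial, so by symmetry assume $0<\rho\le1/2$. Let $\mu$ be a ground state, and let $\mathcal L$ be the set of finite words of positive probability. These are exactly the words that occur in configurations in the support of $\mu$.

By Poincaré recurrence, some word in $\mathcal L$ contains two ions. Let $d$ be the smallest gap that occurs. Every configuration in the support is $d$-sparse.

**Step 1: every gap is $d$ or $d+1$.** For $M=0^{d-1}$ we have $1M1\in\mathcal L$. Theorem 1 and Lemma 2 exclude $0M0=0^{d+1}$ from $\mathcal L$.

If $d=1$, this would give $2\rho-1=\mu(11)-\mu(00)>0$. Hence $d\ge2$.

**Step 2: $1M1$ and $0M0$ are never both in $\mathcal L$.** Suppose both are, and let $g_1$ be the first gap of $1M1$. Then $0M0$ begins with $0^{g_1}$, so $g_1=d$ by Step 1. The other gaps lie in $\{d,d+1\}$, with $d\ge2$. Theorem 1 gives $D>0$, contradicting Lemma 2.

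The last two steps are classical facts about balanced words [18, Chapter 2]. We include short proofs.

**Step 3: words of equal length in $\mathcal L$ have ion counts differing by at most one.** Otherwise, take a shortest pair $W,W'$ for which $W$ has at least two more ions than $W'$. Let $n$ be their length, and let $\delta_j$ be the difference of their ion counts on the first $j$ letters.

For $0<j<n$, minimality gives $\delta_j\le1$ and $\delta_n-\delta_j\le1$. So $\delta_j=1$ for these $j$, and $\delta_n=2$. This means $W=1M1$ and $W'=0M0$, contrary to Step 2.

**Step 4: $\mu=\mu_\rho$.** Define $S_0=0$ and $S_n-S_{n-1}=w_n$ for $n\in\mathbb Z$. By Step 3, $S_n$ takes at most two consecutive integer values. Its mean is $\rho n$, so $|S_n-\rho n|<1$ almost surely. Put
$$\theta(w)=\sup_{n\in\mathbb Z}(S_n-\rho n)\in[0,1].$$
Then
$$\theta(T^nw)=\theta(w)+\rho n-S_n. \tag{13}$$
So the law of $\theta$ modulo $1$ is invariant under rotation by $\rho$.

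If $\rho$ is irrational, this law is uniform, and $\theta<1$ almost surely. If $\rho=p/q$ in lowest terms, then $\theta$ takes values in $\{0,1/q,\dots,(q-1)/q\}$ and is uniform on that set. In both cases, the left side of (13) lies in $[0,1)$ almost surely, so
$$S_n=\lfloor\theta+\rho n\rfloor .$$
For $\rho=p/q$, rounding $\theta$ down to a multiple of $1/q$ does not change (1). Thus $\mu=\mu_\rho$ in both cases. ∎

### C.2 Proof of Corollary 1

Compare $W_L$ with $L$ consecutive letters of (1) at density $N_L/L$. Lemma 1(b) gives
$$G(\pi_{W_L})\le G(\mu_{N_L/L})+2C/L .$$
The map $\rho\mapsto\mu_\rho$ is weakly continuous, by dominated convergence in $\theta$. So every weak limit point of $\pi_{W_L}$ has density $\rho$ and energy at most $G(\mu_\rho)$. By Theorem 2, it equals $\mu_\rho$. ∎

### C.3 Proof of Theorem 3

By Theorem 2, $G_*(\rho)=G(\mu_\rho)$, which is continuous in $\rho$. A proper mixture of $\mu_{\rho_1}$ and $\mu_{\rho_2}$ with $\rho_1\ne\rho_2$ is not ergodic, so it is not a ground state. Hence $G_*$ is strictly convex. It follows that $\rho(\nu)$ is single-valued, continuous and nondecreasing.

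Since $G_*(0)=0$ and $G_*(\rho)\ge-(U+2)\rho$, we have $\rho(\nu)=0$ for $\nu<-U-2$. By symmetry, $\rho(\nu)=1$ for $\nu>-U+2$. An interior density is attained exactly on the subdifferential of $G_*$ at that density.

**Part (a).** By symmetry, let $\rho_0=p/q\in(0,1/2]$ be in lowest terms. Define $w_n^\pm=S_n^\pm-S_{n-1}^\pm$, where
$$S_n^+=\lfloor\rho_0n\rfloor-\mathbf 1\{q\mid n,\ n\le0\},\qquad S_n^-=\lfloor\rho_0n\rfloor-\mathbf 1\{q\mid n,\ n>0\}.$$
Fix a finite window. For all small $t>0$ and all $u\in(0,q)$, formula (1) with density $\rho_0\pm t$ and phase $\theta=\mp ut$ modulo $1$ agrees with $w^\pm$ on that window. The corresponding word therefore has probability at least $qt$ under $\mu_{\rho_0\pm t}$.

On sites $1,\dots,q$, the configurations $w^+$ and $w^-$ read $1M1$ and $0M0$ for the same word $M$. They thus cross along $M$ when cut after site $1$.

Put $d=\lceil q/p\rceil-1$. The gaps under $\mu_\rho$ are $\lfloor1/\rho\rfloor$ or $\lceil1/\rho\rceil$. Hence $w^+$ and $w^-$ are $d$-sparse, and $w^+$ has all its gaps in $\{d,d+1\}$.

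- If $p=1$, then $1M1$ has the single gap $q-1=d$.
- If $p\ge2$, then $d\ge2$ and $w^-$ does not contain $0^{d+1}$. As in Step 2 above, the first gap of $1M1$ is $d$.

In both cases, Theorem 1 gives $D>0$. Fix $R$ as in Lemma 2. Since $\mu_{\rho_0\pm t}$ are ergodic, that lemma gives
$$G_*(\rho_0+t)+G_*(\rho_0-t)-2G_*(\rho_0)\ge\frac{Dq}{4R}\,t$$
for all small $t>0$. So the subdifferential at $\rho_0$ has length at least $Dq/(4R)$.

**Parts (b) and (c).** Let $f_R(w)$ be the value of $f$ after all ions outside $[-R,R]$ are erased, and put $G_R(\rho)=\int f_R\,d\mu_\rho$. By Lemma 1(a), $|G_*-G_R|\le C\beta^R$.

Let $\mathcal F_R$ be the set of fractions in $[0,1]$ with denominator at most $2R+1$. Between consecutive points of $\mathcal F_R$, the integer parts of $n\rho$ for $0\le n\le2R+1$ are constant, and so is the order of their fractional parts. The $\mu_\rho$-probability of each word of length $2R+1$ is therefore affine there. Thus $G_R$ is piecewise affine, with at most $(2R+1)^2$ slopes.

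An irrational $\rho$ satisfies $\operatorname{dist}(\rho,\mathcal F_R)>\beta^{R/2}$ for infinitely many $R$. Otherwise, for every large $R$ there would be $a_R\in\mathcal F_R$ within $\beta^{R/2}$ of $\rho$. Eventually $|a_R-a_{R+1}|<(2R+3)^{-2}$, which forces $a_R=a_{R+1}$. The limit $\rho$ would then be rational.

For each of these infinitely many $R$, the function $G_R$ is affine on $[\rho-\beta^{R/2},\rho+\beta^{R/2}]$. Every subgradient of $G_*$ at $\rho$ lies between its left and right difference quotients with step $\beta^{R/2}$. It is therefore within $2C\beta^{R/2}$ of the slope of $G_R$ at $\rho$. Letting $R\to\infty$ shows that the subgradient is unique, which proves (b).

For any $R_0$, the values of $\nu$ with irrational density are consequently covered by taking, for each $R\ge R_0$, at most $(2R+1)^2$ intervals of length $4C\beta^{R/2}$. For every $\sigma>0$,
$$\sum_{R\ge R_0}(2R+1)^2\big(4C\beta^{R/2}\big)^\sigma\longrightarrow0\qquad\text{as }R_0\to\infty .$$
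So this set has Hausdorff dimension zero, which proves (c). ∎
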